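\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Pp}{\mathsf{P}}
\newcommand{\Qq}{\mathsf{Q}}
\newcommand{\Uu}{\mathsf{U}}
\newcommand{\ANY}{\mathsf{ANY}}
\newcommand{\CMO}{\mathsf{CMO}}
\newcommand{\Exp}{\mathit{Exp}}
\newcommand{\CK}{\mathit{CK}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Will it ever be common knowledge?\\ Undecidability for known gossip protocols}
\author{Claude}
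\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In gossip, agents exchange secrets in pairwise calls until all are experts, that is, hold every secret. If there is a global clock and the protocol is commonly known, it can become common knowledge that all are experts. We show that it is undecidable whether a given protocol, on a given finite set of agents, achieves this in every fair execution. For symmetric epistemic protocols with propositional calling conditions the problem is $\Pi^0_2$-complete. It remains hard for protocols that attain every finite level of mutual knowledge. For one fixed protocol, the delay between everyone knowing that all are experts and this being common knowledge has no computable bound. The logic of known gossip protocols is decidable, but with a common knowledge operator its synchronous version is not recursively axiomatizable, given enough agents. We also refute a conjecture of van Ditmarsch, Gattinger and Ramezanian on the known synchronous protocol Call Me Once, and determine exactly when it yields common knowledge for five or more agents.
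\end{abstract}

\section{Introduction}

Each of $n$ agents starts with a secret of her own. Whenever two agents are in a call, they pool the secrets they hold, and they say nothing else. An agent holding all secrets is an \emph{expert}. She is a \emph{super expert} if she knows that all agents are experts. One can go on and ask that everyone knows that all are super experts, and so on. The limit of these goals is \emph{common knowledge} that all agents are experts. This paper is about when that limit is reached.

\paragraph*{Survey of related work}
For $n\geq4$, making everyone an expert takes $2n-4$ calls \cite{BS,Tij}. Distributed protocols, in which agents choose their calls on the basis of what they know, were introduced in \cite{ADGH,AGH15}. Van Ditmarsch, Gattinger and Ramezanian \cite{DGR} proposed the goal that everyone is a super expert. If there is no clock and the agents consider all calls possible, the next level of knowledge is already unattainable \cite{DG}, and three or more agents have common knowledge only of validities \cite{AW17}.

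Agents learn more if they may use the fact that everybody follows the protocol. The problem of modelling this is discussed in \cite{AGH18}, and a logic of protocol-dependent knowledge was given in \cite{DGKP}. In that logic, \cite{DGR} observes that the synchronous protocol Call Me Once ($\CMO$) gives common knowledge when its calls run out. The authors conjecture that for four agents, and perhaps for more, common knowledge holds as soon as all are super experts. They propose to add common knowledge to the language, and suggest that their results extend to it as a termination condition.

The decision problems for gossip that we know to be settled have positive answers. Apt and Wojtczak decide correctness, termination and fair termination for conditions without nested modalities \cite{AW18}, and extend decidability of correctness and termination to non-nested common knowledge \cite{AW17}; see also their problem list \cite{AW19}. Logics with nested knowledge are axiomatized and shown decidable in \cite{DHK}. In these works the agents make no use of the protocol.

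The results closest to ours concern arbitrary finite-state systems with synchronous perfect recall. There, van der Meyden and Shilov \cite{MS} showed that model checking knowledge and linear time is decidable, and becomes undecidable when common knowledge is added. Berwanger and van den Bogaard \cite{BB} obtain undecidability for a simple class of consensus games. We take from this line of work the idea of letting a chain of indistinguishable histories follow a computation. Those constructions use a freely designed finite automaton, which shows the agents words such as the rows of a tiling. A propositional gossip protocol has no such automaton, because its atoms can only change from false to true, and so every cycle of states is a self-loop. Moreover, all agents follow the same rule, the formula to be known is fixed, and every auxiliary agent belongs to the group whose common knowledge is at stake.

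\paragraph*{Our contribution}
We work in the framework of \cite{DGKP,DGR}. Protocols are commonly known, and calls are synchronous unless we say otherwise. A protocol \emph{attains} a goal if every fair execution reaches it. The set of agents is part of the input of our decision problems, except where it is said to be fixed.
\begin{itemize}
\item Whether a symmetric epistemic protocol with propositional conditions attains common knowledge that all are experts is $\Pi^0_2$-complete. Hardness holds for protocols that attain every finite level of mutual knowledge (Theorem~\ref{thm:main}). This is our main result.
\item There is a single such protocol for which it is undecidable whether a given call sequence will lead to common knowledge. For its set of agents, the logic with common knowledge is not recursively axiomatizable (Corollary~\ref{cor:fixed}). Over all sets of agents, validity is equivalent to true arithmetic (Corollary~\ref{cor:arith}).
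\item Without the common knowledge operator, validity and attainment of any goal are decidable, with or without a clock (Theorem~\ref{thm:regular}). This uses standard automata methods, and locates the border of decidability.
\item For $n\geq5$, $\CMO$ gives common knowledge after exactly $\binom n2$ calls and never earlier. The conjecture of \cite{DGR} fails for every $n\geq4$ (Section~\ref{sec:cmo}).
\end{itemize}

We use `epistemic' in the sense of \cite{DGKP}: given the protocol, a caller knows that her call is permitted. Our propositional conditions do mention calls between other agents. In \cite{DGR} the caller must know that her call is permitted without assuming the protocol. All our lower bounds also hold under this stricter requirement, but then with conditions containing knowledge operators (Appendix~A).

\paragraph*{Example}
Suppose that some agent repeats a useless call $w$ times and then calls everybody in turn, after which all are experts. If the order of those calls is fixed, each agent reads $w$ off the clock. Now allow two orders, I and II. Agent $a$ has the same place in both, agent $b$ comes one place later in II, and neither is told which order is used. We get a chain
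\[
(\mathrm I,w)\approx_a(\mathrm{II},w)\approx_b(\mathrm I,w+1)\approx_a(\mathrm{II},w+1)\approx_b\cdots
\]
At any moment this chain leads to an execution in which the waiting is not over, so there is never common knowledge. But the chain needed gets longer as time passes, so every finite level of knowledge is reached. This effect of small uncertainties is familiar from \cite{HM,Rub}.

With several waiting periods and more orders, we make such a chain follow the computation of a counter machine. Common knowledge then arises if and only if the machine halts. Most of the work goes into making anonymous agents carry out this schedule, and into ensuring that no agent other than $a$ and $b$ is uncertain about the numbers involved.

\paragraph*{Outline}
Section~\ref{sec:logic} presents the logic, the decidability result and the results for $\CMO$. Section~\ref{sec:count} constructs protocols that count. Section~\ref{sec:undec} derives undecidability, and Section~\ref{sec:concl} concludes. Appendix~A treats the stricter notion of epistemic protocol. Appendix~B extends decidability to the engaged agents of \cite{DGR}.

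\section{Gossip protocols for common knowledge}\label{sec:logic}

\subsection{Syntax and semantics}

Let $A$ be a set of $n\geq3$ agents. A \emph{call} is an ordered pair $xy$ of distinct agents, also written $x\to y$. Both agents are \emph{involved} in it, and afterwards both hold every secret that either held before. Initially each agent holds only her own secret. For a call sequence $\sigma$, we write $|\sigma|$ for its length and $\sigma|t$ for its first $t$ calls. The $t$-th call takes place at \emph{time} $t$. The empty sequence is $\epsilon$, and concatenation is written with a semicolon.

\begin{definition}[Language]
The language $\lang_{\CK}$ is given by
\[
\begin{array}{lcl}
\phi&::=&\top\mid S_xy\mid Cxy\mid\neg\phi\mid\phi\wedge\phi\mid K^\Pp_x\phi\mid\CK^\Pp\phi\mid[\pi]\phi\\
\pi&::=&?\phi\mid xy\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*
\end{array}
\]
and $\lang$ is its fragment without $\CK$. A \emph{protocol} $\Pp$ consists of a \emph{condition} $\Pp_{xy}\in\lang$ for each call $xy$. These conditions count as proper subformulas of $K_x^\Pp\phi$ and $\CK^\Pp\phi$, so a protocol cannot refer to itself.
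\end{definition}

The fragment $\lang$ is the language of \cite[Section 3]{DGR}. We abbreviate $\Exp_x:=\bigwedge_yS_xy$, $\Exp_A:=\bigwedge_x\Exp_x$, $E^\Pp\phi:=\bigwedge_xK_x^\Pp\phi$, $\hat K_x^\Pp\phi:=\neg K_x^\Pp\neg\phi$ and $\langle\pi\rangle\phi:=\neg[\pi]\neg\phi$. The protocol $\ANY$ has conditions $\top$, and we omit it as a superscript. The protocol $\CMO$ has conditions $\neg Cxy\wedge\neg Cyx$.

\begin{definition}[Semantics]
The \emph{view} $v_x(\sigma)$ is a word with one letter for each call of $\sigma$. If $x$ is not involved in the call, the letter is $\bullet$. Otherwise it consists of the call and the set of secrets that her partner held just before it.

A sequence is \emph{$\Pp$-permitted} if each call $xy$ in it follows a prefix satisfying $\Pp_{xy}$. Put $\sigma\approx_x^\Pp\tau$ if both sequences are $\Pp$-permitted and $v_x(\sigma)=v_x(\tau)$. Two sequences are \emph{$\Pp$-connected} if they are joined by a chain of one or more such steps, for any agents. Then
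\[
\begin{array}{lcl}
\sigma\models S_xy&\text{iff}&x\text{ holds the secret of }y\text{ after }\sigma\\
\sigma\models Cxy&\text{iff}&xy\text{ occurs in }\sigma\\
\sigma\models K_x^\Pp\phi&\text{iff}&\tau\models\phi\text{ whenever }\sigma\approx_x^\Pp\tau\\
\sigma\models\CK^\Pp\phi&\text{iff}&\tau\models\phi\text{ whenever $\sigma$ and $\tau$ are $\Pp$-connected.}
\end{array}
\]
Connectives and programs are interpreted as in propositional dynamic logic, where the program $xy$ leads from $\sigma$ to $\sigma;xy$. A formula is \emph{valid} if all call sequences satisfy it. The \emph{asynchronous} semantics is obtained by erasing the letters $\bullet$ from all views.
\end{definition}

These are the relations defined inductively in \cite{DGR}. The \emph{state} of $\sigma$ is the set of atoms $S_xy$ and $Cxy$ that it satisfies. Its \emph{call graph} has an edge $x\to y$ for each true atom $Cxy$.

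\begin{definition}[Kinds of protocols]
A protocol $\Pp$ is
\begin{itemize}
\item \emph{propositional} if its conditions are Boolean combinations of atoms;
\item \emph{symmetric} if every permutation $J$ of $A$ turns $\Pp_{xy}$ into $\Pp_{J(x)J(y)}$, up to the order of conjuncts and disjuncts;
\item \emph{epistemic} if all formulas $\Pp_{xy}\to K^\Pp_x\Pp_{xy}$ are valid;
\item \emph{strict} if it is symmetric, all formulas $\Pp_{xy}\to K_x\Pp_{xy}$ are valid, and every protocol occurring in its conditions is strict.
\end{itemize}
\end{definition}

\begin{definition}[Attaining a goal]
A finite permitted sequence is \emph{fair} if no call is permitted after it. An infinite permitted sequence is \emph{fair} if every call that is permitted infinitely often is made infinitely often. Protocol $\Pp$ \emph{attains} $\phi$ if every fair $\Pp$-permitted sequence has a finite prefix satisfying $\phi$.
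\end{definition}

As in \cite{DGR}, permission depends on the conditions and not on the goal. A protocol is super-successful in the sense of that paper if it attains $E^\Pp\Exp_A$. We say that $\Pp$ \emph{attains every finite level} if it attains $(E^\Pp)^j\Exp_A$ for every $j$, and that it \emph{attains common knowledge} if it attains $\CK^\Pp\Exp_A$.

\begin{observation}\label{obs:cut}
If $\sigma$ and $\tau$ are $\Pp$-connected, then so are $\sigma|t$ and $\tau|t$, since we can truncate every sequence in the chain. Secrets are never lost, so $\CK^\Pp\Exp_A$ is preserved by permitted calls.
\end{observation}

Asynchronously, no permitted sequence satisfies $\CK^\Pp\Exp_A$. Some agent does not notice the deletion of the last call, so every permitted sequence is connected to $\epsilon$, as in \cite[Theorem 7]{AW17}. This is why we assume a clock.

\subsection{Results for mutual knowledge}

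The following argument is the usual subset construction for perfect recall; compare \cite{MS}.

\begin{theorem}\label{thm:regular}
In both the synchronous and the asynchronous semantics, the set $\|\phi\|$ of call sequences satisfying $\phi\in\lang$ is regular, and an automaton for it can be computed. It is decidable whether $\phi$ is valid, and whether a given protocol attains $\phi$.
\end{theorem}

\begin{proof}
We use induction on $\phi$. A finite automaton can keep track of the state, which settles the atoms. The Boolean cases are clear.

If all $\|\Pp_{xy}\|$ are regular, so is the set $R$ of $\Pp$-permitted sequences. In both semantics $v_x$ is computed by a finite transducer, so its images and inverse images of regular sets are effectively regular. The knowledge case now follows from
\[
\|\hat K_x^\Pp\psi\|=R\cap v_x^{-1}\bigl(v_x(R\cap\|\psi\|)\bigr).
\]

For $[\pi]\psi$, take one deterministic automaton whose states determine the truth of $\psi$ and of all tests in $\pi$. Interpret calls by its transitions, tests by partial identities, and the program constructors by composition, union and reflexive transitive closure. This gives a computable relation on its states, and $[\pi]\psi$ holds at those states all of whose successors satisfy $\psi$.

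Validity is universality of a regular language. For attainment, take a deterministic automaton whose states determine $\phi$ and all $\Pp_{xy}$. Keep only the permitted transitions and the states where $\phi$ is false. Then $\Pp$ fails to attain $\phi$ iff the initial state remains and leads either to a state satisfying no $\Pp_{xy}$, or to a nonempty closed walk that contains every call permitted at one of its states. This is a decidable property of a finite graph.
\end{proof}

In particular, it is decidable whether a protocol is epistemic.

\subsection{Results for the protocol CMO}\label{sec:cmo}

In this subsection all sequences are $\CMO$-permitted, and $N=\binom n2$. Reversing one call goes unnoticed by any agent outside it. We therefore treat calls as undirected edges.

\begin{theorem}\label{thm:cmo}
Let $n\geq5$. A permitted sequence $\sigma$ satisfies $\CK^\CMO\Exp_A$ iff $|\sigma|=N$.
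\end{theorem}

\begin{proof}
After $N$ calls every pair has been in a call. So all sequences of that length satisfy $\Exp_A$, and hence $\CK^\CMO\Exp_A$.

Call a sequence \emph{long} if it has length $N-1$. Some long sequence falsifies $\Exp_A$: make all calls among $n-1$ agents, and then let the remaining agent call all but one of them. Every shorter sequence has a long extension. By Observation~\ref{obs:cut} it therefore suffices to show that all long sequences are connected.

We show by downward induction on $|\rho|$ that all long extensions of $\rho$ are connected. This is trivial for $|\rho|=N-1$. Otherwise, let $H$ be the graph of edges not used in $\rho$. By induction, for each $e\in H$ the long extensions of $\rho;e$ lie in a single class $[e]$. To show $[e]=[f]$, we compare sequences $\rho;e;f;\mu$ and $\rho;f;e;\mu$ of length $N$, each with its last call removed. This gives two rules.
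\begin{enumerate}
\item[(1)] If $e$ and $f$ are disjoint, then $[e]=[f]$. The calls commute, and a fifth agent does not notice the swap.
\item[(2)] If an agent outside $e$ and $f$ has degree at most $1$ in $H$, then $[e]=[f]$. Put her edge, if any, last in $\mu$, so that it is removed.
\end{enumerate}
Now let $e=xy$ and $f=xz$, and let $W=A\setminus\{x,y,z\}$, so that $|W|\geq2$. An edge of $H$ within $W$ is disjoint from both $e$ and $f$. By (1) and (2) we may thus assume that there is no such edge, and that every $w\in W$ has at least two neighbours among $x,y,z$.

If $wz,w'y\in H$ for distinct $w,w'\in W$, then $[xy]=[wz]=[w'y]=[xz]$ by (1). Otherwise, after possibly exchanging $y$ and $z$, every $w\in W$ has exactly the neighbours $x$ and $y$. If $yz\notin H$, then $z$ has degree $1$, and $[xy]=[wy]=[xz]$ by (2) and (1).

Finally, suppose $yz\in H$, and choose distinct $w,w'\in W$. All calls within $W\cup\{z\}$ occur in $\rho$, so $w'$ holds all secrets of that set. Let $\mu$ start with $w'x;w'y$. In both sequences this makes $x$ and $y$ experts. The only calls of $w$ after $\rho$ come later and are with $x$ and $y$. So $w$ does not notice the swap.
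\end{proof}

\begin{lemma}\label{lem:missing}
Suppose that $|\tau|=N-1$ and that $x$ lacks the secret of $y$ after $\tau$. Then $xy$ is the unused edge, and $y$ holds the secret of $x$ after each of her calls.
\end{lemma}

\begin{proof}
The first claim is clear. Suppose that after a call $yz$ its participants lack the secret of $x$. Then $z\neq x$, and the call $xz$ occurs later in $\tau$. It gives $x$ the secret of $y$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:early}
For $n\geq4$, some permitted sequence of length $N-1$ satisfies $E^\CMO\Exp_A$.
\end{proposition}

\begin{proof}
Divide $A$ into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\sigma$ consist of all calls within the halves, then a maximum matching between the halves, and then all other calls except one, $uv$. If $n$ is odd, let $v$ be the unmatched agent. Every call between the halves leaves both participants experts, and every agent has such a call.

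Suppose that $\sigma\approx_a^\CMO\tau$ and that $x$ lacks the secret of $y$ after $\tau$. If $a\in\{u,v\}$, then $uv$ is also unused in $\tau$. As $a$ is an expert, $a=y$, and $x$ is in the other half. But her first call does not give $a$ the secret of $x$, contrary to Lemma~\ref{lem:missing}.

Otherwise $a$ has a call with everyone, so $a\notin\{x,y\}$, and she has a partner $c$ in the matching. Her view shows that all agents in the other half become experts, so $x$ is in her own half. It also shows that $c$ holds exactly the secrets of the other half before the call $ac$, and is an expert after it. A call $xc$ in $\tau$ would thus come later and make $x$ an expert. Hence $y=c$. But $c$ holds at least two secrets before $ac$, so she has had a call after which she lacked the secret of $x$. This again contradicts Lemma~\ref{lem:missing}.
\end{proof}

So for $n\geq5$ all agents can be super experts without common knowledge. The same is true for four agents.

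\begin{example}\label{ex:four}
Let $\sigma=ab;cd;bd;ad;bc$. Agents $a$ and $c$ are experts and know that $ac$ is unused. By Lemma~\ref{lem:missing}, applied to their first calls, they are super experts. Agent $b$ learns at time $3$ that the second call was $cd$, and at time $5$ that the fourth was $ad$. Agent $d$ knows the first four calls, and either remaining call makes $c$ an expert. So $\sigma\models E^\CMO\Exp_A$. However,
\[
\sigma\ \approx_a^\CMO\ ab;bc;cd;ad;bd\ \approx_b^\CMO\ ab;bc;ac;ad;bd,
\]
and after the last sequence $c$ is not an expert. The second step of this chain appears in \cite{DGR}.
\end{example}

\section{Gossip protocols that count}\label{sec:count}

\subsection{Counter systems and their call sequences}

\begin{definition}[Counter system]
A \emph{counter system} has $k\geq1$ counters and $h\geq1$ \emph{moves}, numbered $\theta=1,\dots,h$. Move $\theta$ consists of numbers $p_\theta,q_\theta\in\N$, vectors $\alpha_\theta,\beta_\theta\in\{0,1\}^k$ and a set $Z_\theta\subseteq\{1,\dots,k\}$.

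An \emph{instance} is a pair $e=(\theta,w)$ with $w\in\N^k$ and $w_i=0$ for all $i\in Z_\theta$. Its \emph{left value} is $(p_\theta,w+\alpha_\theta)$ and its \emph{right value} is $(q_\theta,w+\beta_\theta)$. Two instances are \emph{adjacent} if they have the same left value or the same right value. \emph{Components} and \emph{distances} refer to this graph.
\end{definition}

An instance is adjacent to at most $2h$ instances, including itself. We will associate an infinite call sequence $\sigma_e$ with each instance $e$. In it, one agent observes the left value, another observes the right value, and all others observe $e$.

Fix a counter system. Let $m=k+3$, and let $H$ be the least number greater than $3h+k+\max_\theta\max(p_\theta,q_\theta)$. Then $H\geq m+1$. Let $n=2H+m+2$ and $A=\{0,\dots,n-1\}$. We distinguish
\begin{itemize}
\item the \emph{listeners} $0,\dots,2H$, the last of whom is called $b$;
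\item the \emph{dealers} $d_r=2H+r$, for $1\leq r\leq m$;
\item the agent $a=n-1$.
\end{itemize}
All sequences begin in the same way. The purpose of this opening is to hand out roles to anonymous agents, and to record those roles in the call graph.

\begin{definition}[Opening]
The \emph{opening} consists of stages $1,\dots,n-2$. Stage $1$ is $0\to1$. Stage $2$ is $1\to2;\ 0\to1;\ 0\to2$. For $j\geq3$, stage $j$ starts with $0\to j$ and continues as follows, for $i=j-1,\dots,1$ in that order:
\begin{quote}
make the call $0\to i$; then, if $i$ is a listener, make the call $i\to j$, unless $j=d_r$ and $i=r+1$ for some $r$.
\end{quote}
We write $L$ for the length of the opening. The first call of stage $j$ \emph{recruits} $j$.
\end{definition}

After stage $j$, each of $0,\dots,j$ holds exactly the secrets of $0,\dots,j$. Every call of the opening changes the state and goes from a lower to a higher number. Agent $a$ takes no part.

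Let $G_j$ be the call graph on $\{0,\dots,j\}$ after stage $j$. It is \emph{rigid}, that is, it has no nontrivial automorphism. Indeed, for $j\leq2H$ it is a transitive tournament. For $j>2H$, the vertices with outgoing edges are the listeners, who form a transitive tournament, and each dealer $d_r$ is singled out by the missing edge from $r+1$.

\begin{definition}[Rounds]
Let $e=(\theta,w)$ be an instance. For $0\leq i\leq k$ put
\[
f_i=1+3(h-\theta)+p_\theta+\sum_{j=1}^i\alpha_\theta(j),\qquad
g_i=1+3(h-\theta)+q_\theta+\sum_{j=1}^i\beta_\theta(j).
\]
These numbers lie between $1$ and $H-1$. The sequence $\sigma_e$ consists of the opening and rounds $1,\dots,m$. In round $r$ only $d_r$ makes calls.
\begin{itemize}
\item In round $1$ she calls $0,1,\dots,3\theta$, and then $d_m,d_{m-1},\dots,d_2$.
\item In round $r=i+2$, for $0\leq i\leq k$, she calls all other agents. First she calls $0,1,\dots,2H-1$, with $a$ inserted directly after listener $f_i$, and $b$ directly after listener $H+g_i$. Then she calls $d_1,\dots,d_{r-1}$, and finally $d_m,d_{m-1},\dots,d_{r+1}$. If $i\geq1$, the first call $d_r\to0$ is made $1+w_i$ times in succession.
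\item In round $m$ she calls $0$ forever.
\end{itemize}
The repetitions of the first call of a round are called \emph{ticks}. We write $T(e)$ for the time at which round $m-1$ ends.
\end{definition}

Ticks are ordinary calls. They are exactly the calls of $\sigma_e$ that do not change the state.

\begin{observation}\label{obs:secrets}
From the end of the opening until the call $d_2\to a$, every agent other than $a$ lacks only the secret of $a$. After that call, every caller is an expert. Listener $1$ is called before $a$ in round $2$, so she is not an expert until after the $w_1$ ticks of round $3$. At the end of round $3$, and hence at time $T(e)$, all agents are experts.
\end{observation}

For a permutation $J$ of $A$, let $J\sigma_e$ be the result of renaming the agents in $\sigma_e$. In it, agent $J(i)$ has \emph{role} $i$. We refer to agents by their roles where no confusion arises. Let $\T$ be the set of all finite prefixes of all sequences $J\sigma_e$.

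\subsection{The protocol of a counter system}

We show that $\T$ is the set of permitted sequences of a protocol. For this, the possible next calls must be determined by the state, and each agent's own possible calls must be determined by her view. The \emph{position} of a prefix is the stage or round reached, together with the number of calls other than ticks made in it.

\begin{lemma}\label{lem:state}
The state of a prefix $\sigma$ of $J\sigma_{(\theta,w)}$ determines its position and the roles of the agents involved so far. It determines $\theta$ once $d_1$ has called a dealer. It also determines the set of calls $xy$ with $\sigma;xy\in\T$.
\end{lemma}

\begin{proof}
The call graph contains a pair of opposite edges iff round $1$ has begun.

Suppose that it has not, and that $\sigma\neq\epsilon$. The number of agents involved gives the stage $j$. The four states of stages $1$ and $2$ are pairwise non-isomorphic and have rigid call graphs on the agents involved. Let $j\geq3$. Role $0$ belongs to the only involved agent who has never been called. Role $1$ belongs to the only agent who has made a call and whose sole caller is $0$. Stage $j$ ends with $1\to j$. So it is unfinished iff some involved agent other than $0$ and $1$ has not been called by $1$, and that agent then has role $j$. In that case, deleting her leaves a copy of $G_{j-1}$. Otherwise we have a copy of $G_j$. Rigidity gives all roles. Since each call adds an atom, the position is determined too.

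Suppose that round $1$ has begun. Role $0$ belongs to the only agent with out-degree at least $n-2$ and in-degree at most $m$. Indeed, $a$ and the other listeners have smaller out-degree, and dealers have in-degree at least $2H>m$. The agents who have called $0$ are the dealers whose round has begun. Deleting their outgoing edges leaves a copy of $G_{n-2}$ and the isolated agent $a$. Rigidity again gives all roles. The number of these dealers is the current round $r$, and the out-degree of $d_r$ gives the position. Once $d_1$ has called a dealer, she has called exactly $3\theta+1$ listeners.

These data determine the continuations. After $\epsilon$ any call can be made. Afterwards the next call is unique, except for the following choices, all of which are realized in $\T$.
\begin{itemize}
\item At the start of a stage, any agent not yet involved can be recruited.
\item After calling listener $i$, dealer $d_1$ can call $i+1$ if $i<3h$, and can call $d_m$ if $i$ is a positive multiple of $3$.
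\item If $1\leq i\leq k$ and $i\notin Z_\theta$, then after calling $0$, dealer $d_{i+2}$ can call $0$ or $1$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:know}
For $\sigma\in\T$, the view $v_x(\sigma)$ determines the set of agents $y$ with $\sigma;xy\in\T$.
\end{lemma}

\begin{proof}
The view gives the time. If $\sigma\neq\epsilon$, an agent who has not been involved cannot call. The opening has a fixed timetable. So any other agent reads her role from the time of her first call, and from its direction if that time is $1$. Role $a$ is the only one whose first call comes after the opening.

In stage $j$, each agent with a role $i<j$ identifies the agent with role $j$ before having to make any further call to her. Either $i$ recruits her, or she is the owner of the only new secret that $i$ receives in that stage. In particular, $0$ knows the roles of all agents involved. A recruiter recognizes the uninvolved agents as those whose secrets she lacks. Hence throughout the opening everyone knows when to call, and whom. At its end each agent has identified all higher roles, including $a$ as the owner of the missing secret.

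After the opening only dealers call, each in her own round. Dealer $d_1$ starts at time $L+1$. For $r\geq2$, dealer $d_r$ is called exactly once in each earlier round, and she is called last in round $r-1$. So she knows when her round starts, and has by then identified the lower dealers. The time at which $d_1$ called her gives her $\theta$.

Every dealer $d_r$ has also identified all listeners except $r+1$, from the times at which they called her in the opening. She identifies $r+1$ by elimination. During her round she is involved in every call, so she knows the position. She thus has all the data that determine her possible calls in Lemma~\ref{lem:state}.
\end{proof}

\begin{definition}[Protocol of a counter system]
For a sequence $\sigma$, let $\chi_\sigma$ be the conjunction of all atoms true after $\sigma$ and the negations of all other atoms. The condition $\Pp_{xy}$ is the disjunction of the finitely many formulas $\chi_\sigma$ with $\sigma;xy\in\T$.
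\end{definition}

\begin{proposition}\label{prop:protocol}
This protocol is propositional, symmetric and epistemic, and can be computed from the counter system. Its finite permitted sequences are the members of $\T$. Its fair sequences are exactly the sequences $J\sigma_e$.
\end{proposition}

\begin{proof}
Ticks do not change the state, so the conditions can be computed from the finitely many members of $\T$ with at most one tick per round. The protocol is symmetric because $\T$ is closed under renaming. By Lemma~\ref{lem:state}, for $\sigma\in\T$ we have $\sigma\models\Pp_{xy}$ iff $\sigma;xy\in\T$. So $\T$ is the set of permitted sequences. On $\T$, the formula $\Pp_{xy}\to K_x^\Pp\Pp_{xy}$ holds by Lemma~\ref{lem:know}. Outside $\T$ its conclusion holds vacuously.

Every member of $\T$ has a continuation, so no finite sequence is fair. An infinite permitted sequence eventually consists of ticks $d_r\to0$. If $r<m$, then $d_r\to1$ remains permitted and is never made, so the sequence is unfair. If $r=m$, it is some $J\sigma_e$. It is then fair, because eventually no other call is permitted.
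\end{proof}

\subsection{Results for the protocol of a counter system}

\begin{lemma}\label{lem:views}
Let $e$ and $e'$ be instances.
\begin{enumerate}
\item[(i)] If they have the same left value, then $\sigma_e|t\approx_a^\Pp\sigma_{e'}|t$ for all $t$. If they have the same right value, then $\sigma_e|t\approx_b^\Pp\sigma_{e'}|t$ for all $t$.
\item[(ii)] If $t\geq T(e)$ and $J\sigma_e|t\approx_x^\Pp J'\sigma_{e'}|t$ for some agent $x$, then $e$ and $e'$ are adjacent.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e=(\theta,w)$ and $e'=(\theta',w')$. Round $1$ of $\sigma_e$ has $3\theta+m$ calls, and each of rounds $2,\dots,k+2$ has $n-1$ calls besides its ticks. After the opening, $a$ and $b$ are each involved in exactly $k+1$ calls, one in every round $i+2$ with $0\leq i\leq k$. The call to $a$ takes place at time
\begin{align*}
&L+3\theta+m+i(n-1)+\sum_{j=1}^iw_j+f_i+2\\
&\qquad=(L+m+3h+3)+i(n-1)+p_\theta+\sum_{j=1}^i\bigl(w_j+\alpha_\theta(j)\bigr).
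\end{align*}
Similarly, since $a$ precedes $b$, the call to $b$ takes place at time
\[
(L+m+3h+H+4)+i(n-1)+q_\theta+\sum_{j=1}^i\bigl(w_j+\beta_\theta(j)\bigr).
\]
So the times of these calls to $a$ determine the left value and are determined by it. The same holds for $b$ and the right value.

(i) The opening does not depend on the instance. Neither do the identities of the later callers of $a$ and $b$, nor, by Observation~\ref{obs:secrets}, the secrets which these callers bring. Equal times therefore give equal views.

(ii) By time $T(e)$ agent $x$ has been in a call, so she has the same role in both sequences. If the role is $a$, she has had all her $k+1$ calls in $J\sigma_e$ by time $t$. Her $k+1$ calls in $J'\sigma_{e'}$ then have the same times, so the left values agree. If the role is $b$, the right values agree for the same reason.

For any other role we show $e=e'$. First, $\theta=\theta'$. Dealer $d_1$ can count her calls, and the other dealers read $\theta$ from the time at which $d_1$ calls them. A listener $i<2H$ has identified $d_2$ in the opening, and is called by her at time
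\[
L+3\theta+m+i+1+\delta,
\]
where $\delta\in\{0,1,2\}$ counts how many of $a$ and $b$ precede $i$. This time determines $\theta$.

Now suppose that $w\neq w'$, and let $j$ be the first index at which they differ. Round $j+2$ starts at the same time in both sequences and has the same order of callees. In $J\sigma_e$ it ends by time $t$. If $x$ has role $0$ or $d_{j+2}$, she sees all its ticks and sees them stop, so she observes $w_j$. Otherwise she is called once in that round, and the times of this call in the two sequences differ by $w_j-w_j'$. Either way her views differ by time $t$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:sim}
Let $\Pp$ be the protocol of a counter system, $e$ an instance and $J$ a permutation.
\begin{enumerate}
\item[(i)] For every $j$, some prefix of $J\sigma_e$ satisfies $(E^\Pp)^j\Exp_A$.
\item[(ii)] If the component of $e$ is finite, some prefix of $J\sigma_e$ satisfies $\CK^\Pp\Exp_A$.
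\item[(iii)] If the coordinate $w_1$ is unbounded on the component of $e$, no prefix of $J\sigma_e$ satisfies $\CK^\Pp\Exp_A$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Only finitely many instances $e'$ are within distance $j$ of $e$. Let $t$ be the maximum of their times $T(e')$. By repeated use of Lemma~\ref{lem:views}(ii), every sequence reached from $J\sigma_e|t$ in at most $j$ steps has the form $J'\sigma_{e'}|t$ for such an $e'$. It satisfies $\Exp_A$ by Observation~\ref{obs:secrets}.

(ii) Take the maximum over the whole component. The same argument then applies to chains of any length.

(iii) Given $t$, choose $e'=(\theta',w')$ in the component with $w'_1\geq t$. By Lemma~\ref{lem:views}(i) and symmetry, $J\sigma_e|t$ is connected to $J\sigma_{e'}|t$. After the latter, listener $1$ is not an expert, by Observation~\ref{obs:secrets}.
\end{proof}

\section{Undecidability of common knowledge}\label{sec:undec}

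\subsection{Counter machines}

A \emph{counter machine} has finitely many counters with values in $\N$, and finitely many labels, which we take to be numbers. Each label carries one instruction. This is either `halt', or `increment counter $i$ and go to $\ell'$', or `if counter $i$ is zero go to $\ell'$, otherwise decrement it and go to $\ell''$'. A \emph{configuration} consists of a label and the counter values. Counter machines effectively simulate Turing machines \cite{Min}. Hence some fixed machine has an undecidable halting problem, and it is $\Pi^0_2$-complete whether a given machine halts on all inputs. Recall that $\Pi^0_2$ consists of the problems of the form $\forall u\exists v\,R$ with $R$ decidable.

We need halting from all configurations, and not only from initial ones. The following fact is known (see \cite{KS}); we include a proof.

\begin{lemma}\label{lem:mortal}
It is $\Pi^0_2$-hard whether a counter machine halts from every configuration.
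\end{lemma}

\begin{proof}
Given $M_0$, let $M$ have further counters $X,B,F$ and a counter for copying. It repeats the following cycle. Empty all counters except $X$ and $B$. Copy $X$ to the input counter of $M_0$ and $B$ to $F$, restoring $X$ and $B$. Run $M_0$ from its initial label, decrementing $F$ before each step, and halt if $M_0$ halts. If $F$ runs out first, increment $B$ and start again.

Each inner loop decrements a counter that it does not increment. So from any configuration $M$ halts or reaches the start of the cycle. From there it halts iff $M_0$ halts on the value of $X$. Hence $M$ halts from every configuration iff $M_0$ halts on all inputs.
\end{proof}

Let $M$ have counters $2,\dots,k$. Add a counter $1$ that increases at every step and is never tested. From now on configurations include this counter, which has no effect on halting. Write $\mathbf u_i$ for the $i$-th unit vector. The counter system of $M$ has the following moves.
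\[
\begin{array}{l|ccccc}
\text{one move for each}&p&\alpha&q&\beta&Z\\\hline
\text{label }\ell&\ell&0&\ell&0&\emptyset\\
\text{increment of $i$ from $\ell$ to $\ell'$}&\ell&0&\ell'&\mathbf u_1+\mathbf u_i&\emptyset\\
\text{decrement of $i$ from $\ell$ to $\ell'$}&\ell&\mathbf u_i&\ell'&\mathbf u_1&\emptyset\\
\text{zero branch on $i$ from $\ell$ to $\ell'$}&\ell&0&\ell'&\mathbf u_1&\{i\}
\end{array}
\]
Each configuration $c$ gives an instance $e_c$ whose left and right values are both $c$. Each step from $c$ to $c'$ gives an instance with left value $c$ and right value $c'$, which is adjacent to $e_c$ and $e_{c'}$. There are no other instances. So the components of the system correspond to those of the configuration graph of $M$, with directions ignored. Let $\Pp_M$ be the protocol of this system.

\begin{proposition}\label{prop:halt}
Let $e$ be an instance with left value $c$. Some prefix of $J\sigma_e$ satisfies $\CK^{\Pp_M}\Exp_A$ iff $M$ halts from $c$.
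\end{proposition}

\begin{proof}
If $M$ does not halt, counter $1$ is unbounded along the computation, and Theorem~\ref{thm:sim}(iii) applies. Suppose that $M$ halts in $c^*$. By determinism, every configuration in the component of $c$ runs to $c^*$. The number of steps it needs is at most the value of counter $1$ in $c^*$. Each configuration has finitely many predecessors, so the component is finite, and Theorem~\ref{thm:sim}(ii) applies.
\end{proof}

\subsection{Results for protocols and for the logic}

\begin{theorem}\label{thm:main}
The following problem is $\Pi^0_2$-complete: given a finite set of agents and a symmetric, epistemic, propositional protocol $\Pp$, does synchronous known $\Pp$ attain common knowledge? It is $\Pi^0_2$-hard even for such protocols that attain every finite level. It is also $\Pi^0_2$-hard for strict protocols, with modal conditions, that attain every finite level.
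\end{theorem}

\begin{proof}
By Proposition~\ref{prop:protocol} and Theorem~\ref{thm:sim}(i), $\Pp_M$ is of the required kind and attains every finite level. By Proposition~\ref{prop:halt}, it attains common knowledge iff $M$ halts from every configuration. Lemma~\ref{lem:mortal} gives hardness. Proposition~\ref{prop:strict} in Appendix~A transfers this to strict protocols.

For the upper bound we may assume $n\geq5$. For smaller $n$ there are finitely many propositional protocols up to renaming and propositional equivalence, and a finite table gives the answer.

Call a finite permitted sequence \emph{settled} if no call permitted after it changes the state. Every fair sequence has a settled prefix. This is clear if it is finite. If it is infinite, its state is eventually constant, and by fairness all calls permitted in that state are made in it. We claim that $\Pp$ attains common knowledge iff
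\begin{quote}
every settled $\sigma$ has a permitted extension $\sigma;\mu$ satisfying $\CK^\Pp\Exp_A$,
\end{quote}
where $\mu$ may be empty. This condition is $\Pi^0_2$, since only finitely many sequences have a given length.

A settled $\sigma$ extends to a fair sequence, by cycling through the permitted calls if there are any. With Observation~\ref{obs:cut} this shows that the condition is necessary. Conversely, assume the condition, and take a fair sequence with a settled prefix $\sigma$ and a corresponding $\mu$. If $\mu$ is empty we are done. Otherwise the fair sequence is infinite and has a prefix $\sigma;\mu'$ with $|\mu'|=|\mu|$. Change $\mu$ into $\mu'$ one call at a time. All intermediate sequences are permitted, and their state is constant after $\sigma$. Each change goes unnoticed by an agent outside the two calls concerned, and such an agent exists because $n\geq5$. So $\sigma;\mu'$ is connected to $\sigma;\mu$ and satisfies $\CK^\Pp\Exp_A$.
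\end{proof}

The number of agents in Theorem~\ref{thm:main} depends on the machine. If we ask about individual executions, one protocol suffices. Below, $\mathit{start}$ abbreviates $\bigwedge_{x\neq y}\neg Cxy$, which holds only after $\epsilon$.

\begin{corollary}\label{cor:fixed}
There are a finite set $A$ and a symmetric, epistemic, propositional protocol $\Uu$ for $A$ such that, in the synchronous semantics:
\begin{enumerate}
\item[(i)] it is undecidable whether a given permitted sequence has a permitted extension satisfying $\CK^\Uu\Exp_A$;
\item[(ii)] there is no computable function $F$ such that every fair sequence that satisfies $E^\Uu\Exp_A$ at time $t$, and $\CK^\Uu\Exp_A$ at some time, satisfies $\CK^\Uu\Exp_A$ at time $F(t)$;
\item[(iii)] the valid formulas of $\lang_{\CK}$ over $A$ are not recursively enumerable, so they have no sound and complete recursive axiomatization.
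\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Uu=\Pp_M$ for a machine $M$ with undecidable halting problem. For a configuration $c$, let $\tau_c=\sigma_{e_c}|T(e_c)$. Its permitted extensions are the longer prefixes of $\sigma_{e_c}$, so (i) follows from Proposition~\ref{prop:halt}.

The proof of Theorem~\ref{thm:sim}(i) computes from $c$ a time $t$ at which $\sigma_{e_c}$ satisfies $E^\Uu\Exp_A$. Given $F$ as in (ii), we could decide halting by evaluating $\CK^\Uu\Exp_A$ after $\sigma_{e_c}|F(t)$.

For (iii), the formula
\[
\mathit{start}\to[\tau_c]\,[(d_m0)^*]\,\neg\CK^\Uu\Exp_A
\]
is valid iff $M$ does not halt from $c$.
\end{proof}

\begin{corollary}\label{cor:arith}
Synchronous validity for $\lang_{\CK}$, with the set of agents as part of the input, is many-one equivalent to the first-order theory of $(\N,+,\times)$.
\end{corollary}

\begin{proof}
By coding finite sequences as numbers, the semantics of any given formula translates effectively into arithmetic.

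Conversely, an arithmetical sentence can effectively be put in the form `$Q_1y_1\dots Q_jy_j$: $M$ halts on input $y_1,\dots,y_j$', where each $Q_i$ is a quantifier. Let $c$ be the initial configuration for that input, with the inputs in counters $2,\dots,j+1$. Then
\[
\sigma_{e_c}=\mu_0;\kappa_1^{y_1};\mu_1;\dots;\kappa_j^{y_j};\mu_j;\kappa;\kappa;\dots
\]
for calls $\kappa_i,\kappa$ and finite sequences $\mu_i$ that do not depend on the input. Let $O_i$ be $[\kappa_i^*]$ if $Q_i$ is universal, and $\langle\kappa_i^*\rangle$ otherwise. By Proposition~\ref{prop:halt}, the sentence is true iff the following formula is valid:
\[
\mathit{start}\to[\mu_0]\,O_1\,[\mu_1]\cdots O_j\,[\mu_j]\,\langle\kappa^*\rangle\CK^{\Pp_M}\Exp_A.\qedhere
\]
\end{proof}

By Proposition~\ref{prop:strict}, both corollaries also hold with strict protocols in place of propositional ones, and with only strict protocols allowed in formulas.

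\section{Conclusion and further research}\label{sec:concl}

Given a clock and a known protocol, agents who only exchange secrets can reach every finite level of mutual knowledge. Whether a protocol attains a given level is decidable. Whether it attains common knowledge is not, even if we are promised that it attains all finite levels. Table~\ref{tab} gives an overview.

\begin{table}[ht]
\centering
\begin{tabular}{l|ll}
\toprule
&given finite level&common knowledge\\
\midrule
asynchronous&decidable&never attained\\
synchronous, propositional&decidable&$\Pi^0_2$-complete\\
synchronous, strict&decidable&$\Pi^0_2$-hard\\
\bottomrule
\end{tabular}
\caption{Does a known protocol attain the goal? The set of agents is part of the input. See Theorems~\ref{thm:regular} and~\ref{thm:main}.}\label{tab}
\end{table}

Several questions remain. We have not tried to minimize the number of agents in Corollary~\ref{cor:fixed}. We do not know whether undecidability holds for symmetric propositional conditions that mention only the caller's own calls and secrets, or for protocols with engaged agents. For protocols with modal conditions we have only a lower bound on the complexity.

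\section*{Appendix A: Strict protocols}

\begin{proposition}\label{prop:strict}
From a counter system with protocol $\Pp$ one can compute a strict protocol $\Qq$ with the same permitted sequences. Hence $\Pp$ and $\Qq$ have the same fair sequences and the same epistemic relations.
\end{proposition}

\begin{proof}
Let $\Pp^+$ be the protocol of the system obtained by replacing every $Z_\theta$ by $\emptyset$. It has the same agents, and its set $\T^+$ of permitted sequences contains $\T$. A member of $\T^+$ is in $\T$ iff it has no \emph{forbidden} tick, that is, no tick in a round $i+2$ with $i\in Z_\theta$. Put
\[
\tick_{xy}:=\Exp_x\wedge Cxy\wedge\bigwedge_{z\neq x,y}\neg Cxz.
\]
After any sequence, the truth of this formula depends only on the view of $x$. On $\T^+$ it holds iff $xy$ is a permitted tick. Indeed, $a$ never calls; the listeners, $d_1$ and $d_2$ have each called at least two agents by the time they become experts; and every later dealer is an expert when her round starts.

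Note that $\hat K_x^{\mathsf R}\top$ holds exactly after the $\mathsf R$-permitted sequences. Define
\[
\Qq^0_{xy}:=\tick_{xy},\qquad
\Qq^{j+1}_{xy}:=\tick_{xy}\vee\hat K_x\bigl(\hat K_x^{\Qq^j}\top\wedge\Pp^+_{xy}\bigr).
\]
These protocols are symmetric and their conditions depend only on the caller's view, so they are strict.

Every $\Qq^j$-permitted sequence is in $\T^+$, by induction on $j$ and then on length. For the step, let $\sigma\in\T^+$ satisfy $\Qq^j_{xy}$. If $\tick_{xy}$ holds, then $\sigma;xy\in\T^+$. Otherwise $j\geq1$, and some $\Qq^{j-1}$-permitted $\tau$ with the same view for $x$ satisfies $\Pp^+_{xy}$. Then $\tau;xy\in\T^+$, and Lemma~\ref{lem:know} gives $\sigma;xy\in\T^+$.

Conversely, by induction on $j$, every member of $\T^+$ with at most $j$ calls other than ticks is $\Qq^j$-permitted. Its ticks satisfy the first disjunct. Each other call follows a $\Qq^{j-1}$-permitted prefix, and that prefix is itself a witness for the second disjunct. Every call other than a tick adds an atom to the state, so there are at most $s=2n^2$ of them. Hence the $\Qq^s$-permitted sequences are exactly $\T^+$.

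Finally, define the strict protocol
\[
\Qq_{xy}:=\hat K_x\bigl(\hat K_x^{\Qq^s}\top\wedge\Pp_{xy}\bigr).
\]
It suffices to show that $\Pp_{xy}$ and $\Qq_{xy}$ agree after every $\sigma\in\T$. If $\sigma\models\Pp_{xy}$, then $\sigma$ is a witness for $\Qq_{xy}$. Conversely, let $\tau\in\T^+$ satisfy $\Pp_{xy}$ and $v_x(\tau)=v_x(\sigma)$. Deleting the ticks of $\tau$ gives a member of $\T$ with the same state, after which $xy$ is therefore permitted. So $\tau;xy\in\T^+$, and its last call is not a forbidden tick. By Lemma~\ref{lem:know}, $\sigma;xy\in\T^+$. By the proof of that lemma, a dealer's view tells her whether a call is a tick and, if so, the round and $\theta$. So $xy$ is not a forbidden tick after $\sigma$ either, and $\sigma;xy\in\T$.
\end{proof}

\section*{Appendix B: Engaged agents}

In \cite[Section 4]{DGR}, super experts neither make nor answer calls. In terms of views, that semantics reads as follows. A $\Pp$-permitted sequence is \emph{legal} if no caller in it is a super expert when making her call. A call is \emph{missed} if the callee is a super expert, and the views of both participants record whether this is so. The relation for $x$ links the legal sequences that give her the same enriched view. Being a super expert means satisfying $K_x^\Pp\Exp_A$ for this same relation, so the definition is a fixed-point equation.

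\begin{proposition}
In both the synchronous and the asynchronous case this equation has exactly one solution, and Theorem~\ref{thm:regular} holds for the resulting semantics, with legal calls and sequences in place of permitted ones.
\end{proposition}

\begin{proof}
By induction on formulas, assume that the conditions of $\Pp$ define regular sets. Let $D$ be the set of $\Pp$-permitted sequences that falsify $\Exp_A$. It is regular and closed under prefixes.

Consider any solution. By induction on length, every $\tau\in D$ is legal, contains no missed call, and leaves no agent a super expert. The last point holds because a legal sequence is related to itself. Hence, after a legal $\sigma$,
\begin{quote}
$x$ is not a super expert iff she has been involved in no missed call and $v_x(\sigma)\in v_x(D)$.
\end{quote}
This determines legality, missed calls and super experts by recursion on the length of $\sigma$, so there is at most one solution. Conversely, define these notions by that recursion. The members of $D$ are again legal and have no missed calls. So the resulting relations make $K_x^\Pp\Exp_A$ true after exactly those legal sequences for which the recursion says so, and we have a solution.

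Each set $v_x(D)$ is regular, so a finite automaton can carry out the recursion. The legal sequences thus form a regular set, and enriched views are computed by a finite transducer. The proof of Theorem~\ref{thm:regular} now applies.
\end{proof}

\end{document}
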